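# Tight Bounds for Hybrid PRM Sampling with $k$ Collision Checks per Trial among Box Obstacles

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Hybrid samplers for probabilistic roadmap (PRM) planning combine components that draw a uniform point, make a few collision checks relative to it, and then accept or reject. We determine how much any such combination can help with narrow passages. Our setting is a $d$-dimensional torus of side $N$ with joint stops and a bounded number of axis-parallel integer boxes as obstacles. Cost is the number of points returned to the planner. We construct environments in which every hybrid of samplers with $k\le d+1$ checks per trial needs $\Omega(N^{d-k+1})$ points, even if it knows the environment. An adaptive hybrid matches this bound in all environments of the class. Its components may return an unchecked point, which one more check avoids. Adaptation cannot be dropped: for $d\ge3$ and $k=d+1$, fixed-weight hybrids need $\Omega(\sqrt N)$ points in the worst case, while the adaptive one needs $O(1)$.

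***Index Terms*—** motion planning, probabilistic roadmaps, narrow passages, hybrid sampling, lower bounds.

## I. INTRODUCTION

A PRM planner [1] samples collision-free configurations, called milestones, and joins them into a roadmap. Narrow passages are its main weakness. In a $d$-dimensional space that is $N$ times wider than a passage, the uniform sampler may produce about $N^d$ milestones before one falls inside. The Gaussian sampler [2] and the randomized bridge builder (RBB) [3] try to do better by filtering. They spend two and three collision checks per trial, respectively, and keep a point only if the answers look promising.

Hsu, Sánchez-Ante, and Sun [4] combine such samplers adaptively, taking their different costs into account. Assuming that milestones have little effect on later rewards, they show that the hybrid earns nearly the reward of its best component. This guarantee is relative. It leaves open how good a hybrid can become with better components, parameters, or adaptation.

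We answer this question for box obstacles, in the cost model of [4] that charges one unit per milestone. The components may be any translation-invariant samplers with at most $k$ checks per trial. Section III gives the precise model, and Table I lists the results.

**TABLE I.** Expected number of returned points. The dimension $d$ and a sufficiently large bound on the number of boxes are fixed. Lower bounds hold for infinitely many $N$.

| Sampler | Environments | Cost |
|---|---|---|
| Best adaptive hybrid, $1\le k\le d+1$ | worst case | $\Theta(N^{d-k+1})$ |
| Any fixed-weight hybrid, $k=d+1\ge4$ | worst case | $\Omega(\sqrt N)$ |
| Uniform | corridor (Section V-B) | $\Theta(N^d)$ |
| Gaussian, tuned | corridor | $\Theta(N^{d-1})$ |
| RBB, tuned, $d\ge3$ | corridor | $\Theta(N^{d-2})$ |

Each additional check thus lowers the optimal exponent by exactly one. In particular, no reward scheme, parameter setting, or adaptation rule brings a hybrid of the three samplers used in [4] below order $N^{d-2}$ in the worst case.

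The idea of the lower bound is that $k$ cells of a grid can always be told apart by $k-1$ coordinates. We surround the passage with decoys, arranged so that whatever a trial sees at the passage also occurs on a set that is long in all the other coordinates. One set of decoys defeats all samplers at once.

Section II reviews earlier work, and Section III sets up the model. Section IV describes the adaptive hybrid, and Section V the hard environments. Section VI proves the bounds. Section VII discusses what remains open.

## II. RELATED WORK

The strategy of [4] is built on an adversarial bandit algorithm [5]. It was later applied to components that read the workspace geometry [6]. Such components, like those that expand from existing milestones, use absolute positions and fall outside our model. Combinations of the bridge test with uniform sampling are studied in [3], [7].

Upper bounds on roadmap size under uniform sampling are known in terms of clearance [8], [9] and expansiveness [10]. The closest lower bound is due to Tsao, Solovey, and Pavone [11]. They show that a sample set fixed before the obstacles are placed needs $\Omega(\delta^{-d})$ points to solve all problems of clearance $\delta$. Their argument places obstacles where the samples are missing, so it does not apply to samplers that respond to obstacles. We know of no earlier lower bound for all samplers with a given number of checks, or for their hybrids.

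We borrow several ideas. The fact about $k-1$ coordinates is Bondy's theorem [12]. Our decoys resemble the random construction of $k$-independent families [13]. The trees of oppositely labeled points in Sections IV and VI-E correspond to the sensitive trees of Boolean functions [14]. The chamber of Section V-C is modeled on Seidel's polyhedron, which contains points that see no vertex [15].

## III. OVERVIEW OF THE MODEL

The configuration space is $\mathcal C=(\mathbb R/N\mathbb Z)^d$, where $d\ge2$ and $N$ is an integer. In an *$m$-box environment*, the obstacle region is a union of at most $m$ closed axis-parallel boxes with integer corners. It contains the slabs $0\le x_i\le1$, which act as joint stops. Its complement $\mathcal F\subset(1,N)^d$ is nonempty. The *label* of a point is free or blocked. We write $|\cdot|$ for volume and ignore sets of volume zero.

A *$k$-check sampler* repeats independent trials until one accepts. A trial draws a uniform point $x\in\mathcal C$ and an independent random seed. It reads the labels of at most $k$ points $x+v_1,x+v_2,\dots$, and then either rejects or returns a point $x+v_0$. The offsets and the decision may depend in any measurable way on the seed and the labels already read, but not otherwise on $x$. Offsets may have any length.

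The three samplers of [4] have this form. Let $Z$ be a standard Gaussian vector.

- The uniform sampler returns $x$ if it is free. Here $k=1$.
- The Gaussian sampler returns the free one of $x$ and $x+\sigma Z$ if their labels differ. Here $k=2$.
- RBB returns the midpoint of these two points if it is free and both are blocked. Here $k=3$.

In each *step*, a *hybrid* chooses a sampler and runs it. A free returned point becomes a milestone. A blocked one is discarded, but the step still counts. A sampler that never accepts produces nothing.

An *adaptive* hybrid bases its choices on earlier outcomes. A *fixed-weight* hybrid draws its samplers from a distribution that may depend on $d$, $m$, $N$, and even the step number, but not on the environment or the query. There is no limit on the number of components.

A query $(s,g)$ is solved when a free polygonal path joins $s$ to $g$ with all intermediate vertices at milestones. Our lower bounds therefore hold for every rule of choosing straight edges. The upper bounds assume no limit on the number or distance of neighbors tried. A roadmap is *complete* if it solves every solvable query. Constants in asymptotic notation depend only on $d$ and $m$.

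## IV. AN ADAPTIVE HYBRID SAMPLER

Let $2\le k\le d+1$, put $j=k-1$, and let $e_1,\dots,e_d$ be the coordinate vectors. The hybrid uses a test that confines the first $j$ coordinates of $x$ to a few unit intervals. It learns these intervals and then moves accepted points between them.

### A. Component samplers

The *tree test* picks $i\in\{1,\dots,j\}$ uniformly, and a fair bit $b_l$ for each $l\le j$ with $l\ne i$. It accepts $x$ if each of the $j$ pairs

$$\{x,\;x-e_i\},\qquad \{x-b_le_i,\;x-b_le_i-e_l\}\quad(l\le j,\ l\ne i)$$

has one free and one blocked point. These pairs involve $j+1=k$ points.

The sampler $S_*$ runs the test and returns the free one of $x$ and $x-e_i$. For $v\in\mathbb Z_N^j$, the sampler $S_v$ runs the test and returns $x$ displaced by $v$ in the first $j$ coordinates and by independent uniform amounts in the others.

### B. Adapting the displacements

**Algorithm 1** Adaptive hybrid with $k$ checks per trial.

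1. Set $L_1=\dots=L_j=\emptyset$. These are subsets of $\mathbb Z_N$.
2. Run $S_*$ and insert its output $q$ into the roadmap.
3. For each $l\le j$, add $\lfloor q_l\rfloor$ and $\lfloor q_l\rfloor+1$ to $L_l$.
4. Draw each $v_l$ independently and uniformly from the difference set $L_l-L_l$.
5. Run $S_v$ and insert its output if it is free.
6. Go to line 2.

The output of $S_v$ is unchecked. With one more check, $S_v$ can test it and return the free one of $x$ and $x-e_i$ whenever it is blocked. The analysis in Section VI-D applies to this variant unchanged.

## V. HARD ENVIRONMENTS

### A. Decoys

Let $P=c_0d^2$, where $c_0$ is a large absolute integer, and let $N=PT$. Divide $\mathcal C$ into $P^d$ *blocks* of side $T$, indexed by $\mathbb Z_P^d$. Along each axis, cut every period in the same way into at most 13 intervals with integer endpoints. Products of intervals are called *cells*.

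Blocks with a zero index are entirely blocked, which provides the joint stops. Block $(1,\dots,1)$ is *special* and holds the query. All other blocks are *ordinary*. The obstacle region is the union of the closed blocked cells, so $m\le(13P)^d$ regardless of $N$.

Suppose that blocks are labeled independently by a common random rule. A *request* prescribes labels for at most $d+1$ cells. Let $p$ be the probability that the rule meets it. A request has $P^d$ translates, by the vectors $Tt$ with $t\in\mathbb Z_P^d$. Let $X$ count the translates that lie in ordinary blocks and are met.

At most a fraction $(d+1)/P$ of the blocks are not ordinary. Hence

$$\mathbb EX\ge\left(1-\frac{(d+1)^2}{P}\right)pP^d\ge\frac34pP^d .$$

Relabeling one block changes $X$ by at most $d+1$. McDiarmid's inequality [16] states that a function of $n$ independent variables, each of which changes it by at most $c$, falls $u$ below its mean with probability at most $\exp(-2u^2/(nc^2))$. Thus

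$$\Pr[X<pP^d/2]\le\exp\left(-\frac{p^2P^d}{8(d+1)^2}\right).$$

If $p\ge(2d)^{-d-1}$, then $p^2P^d\ge(c_0/4)^d/(4d^2)$. There are at most $(2(13P)^d)^{d+1}=\exp(O(d^2\log(c_0d)))$ nonempty requests, with an absolute implied constant. For large $c_0$, a union bound gives the following.

**Lemma 1:** *For every rule, some outcome on the ordinary blocks meets at least $pP^d/2$ translates of every request whose probability $p$ is at least $(2d)^{-d-1}$.*

This outcome can be chosen without regard to the lengths of the intervals.

### B. The corridor

Let $T=2h$ for an integer $h\ge5$. In coordinates $y\in[-h,h]^d$ centered in a block, cut every axis at $1-h,0,1,2,3,h-1$. Label the ordinary blocks by Lemma 1, for the rule that tosses a fair coin for each cell.

In the special block, write $Q(\alpha,\beta)=[\alpha,\alpha+1]\times[\beta,\beta+1]\times[0,1]^{d-2}$. The free cells make up two rooms,

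$$R_-=[1-h,0]\times[1-h,1]^{d-1},\qquad R_+=[3,h-1]\times[2,h-1]\times[1-h,1]^{d-2},$$

and a corridor of five unit cubes joining them,

$$Q(0,0),\ Q(1,0),\ Q(1,1),\ Q(1,2),\ Q(2,2).$$

The query has one point in the interior of each room.

A free segment between the rooms would have $y_2\in(0,1)$ at both $y_1=0$ and $y_1=1$, and $y_2>2$ at $y_1=2$. Its slope would be both less than and greater than 1. So *solving the query requires a milestone in the corridor*.

### C. The chamber

Let $d\ge3$ and $T=100a^2$ for an integer $a\ge2$. Given $\theta\in\{26a^2,\dots,74a^2\}^d$, cut each period of axis $i$ at

$$\theta_i\pm a,\quad \theta_i\pm2a,\quad \theta_i\pm(2a+1),\quad \theta_i\pm3a,\quad \theta_i\pm6a,\quad \theta_i\pm(6a+1).$$

An *$i$-row* consists of the cells of one block that share their intervals on all axes other than $i$. The labeling rule for a block picks an axis $i$ uniformly and tosses one fair coin for each $i$-row. Label the ordinary blocks by Lemma 1, using the same outcome for all $\theta$.

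In the special block, use coordinates $y=x-(T,\dots,T)-\theta$. Block the points with $|y_l|\ge a$ for some $l\ge4$, together with four sets that we call *plates*:

$$\begin{aligned}
W_1&:\ 2a\le|y_1|\le2a+1,\quad |y_2|\le a,\\
W_2&:\ 2a\le|y_2|\le2a+1,\quad |y_3|\le a,\\
W_3&:\ 2a\le|y_3|\le2a+1,\quad |y_1|\le a,\\
W_4&:\ 6a\le|y_1|\le6a+1,\quad |y_2|\ge3a.
\end{aligned}$$

The query is $s=0$ and $g=(3a,3a,25a,0,\dots,0)$. It is solvable by way of $(3a,3a,3a,0,\dots,0)$.

We claim that $s$ sees nothing outside the cube $H=\{\|y\|_\infty<24a\}$. Suppose that the segment from $s$ to a boundary point $y$ of $H$ is free. Then one of $|y_1|,|y_2|,|y_3|$ equals $24a$. Since the segment misses $W_1$, the inequality $|y_1|\ge2a$ implies $|y_2|>|y_1|/2$. The plates $W_2$ and $W_3$ give the cyclic analogues. Hence all three values exceed $6a$, and $|y_2|>|y_1|/2$. The segment then meets $W_4$, a contradiction. So *solving the query requires a milestone in $H$*.

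## VI. ANALYSIS

We first express any sampler through the patterns that it accepts. We then bound its chance of reaching the corridor, match that bound from above, and finally treat fixed weights.

### A. Patterns

A *pattern* is a list of at most $k$ offsets $u_r$ with prescribed labels. When it is placed at $q$, we call the points $q+u_r$ its *probes*. Let $A$ be the set of positions $q$ at which every probe has its prescribed label.

For a fixed seed, a trial is a decision tree of depth at most $k$. Each accepting leaf gives a pattern, with offsets measured from the returned point. Summing over leaves and averaging over seeds gives a measure $\nu$ on patterns. It has mass at most $2^k$ and does not depend on the environment. Since $x$ is uniform, a trial returns a point of $Y\subset\mathcal C$ with probability $N^{-d}\int|A\cap Y|\,d\nu$. The sampler's output therefore has distribution

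$$\mu(Y)=\frac{\int|A\cap Y|\,d\nu}{\int|A|\,d\nu}.\tag{1}$$

We set $\mu=0$ if the denominator vanishes.

For $k\le d+1$, a placed pattern defines a request on the cells containing its probes. Suppose that this request has probability at least $p\ge(2d)^{-d-1}$ for every $q$ in a set $U$. By Lemma 1, each $q\in U$ has at least $pP^d/2$ translates $q+Tt$ in $A$. Integrating over $U$ gives $P^d|A|\ge pP^d|U|/2$, that is,

$$|U|\le\frac2p\,|A|.\tag{2}$$

### B. A lower bound for all hybrids

Consider the corridor environment, and fix a pattern with $1\le k\le d+1$. For a set $I$ of $k-1$ axes, let $U_I$ be the set of positions at which any two probes with different prescribed labels lie in different intervals on some axis of $I$.

The sets $U_I$ cover $A$. Indeed, at $q\in A$, differently labeled probes lie in different cells. Put the at most $k$ occupied cells in one class. While some class contains two cells, choose an axis on which they differ and split the classes by their intervals on that axis. Each choice increases the number of classes, so at most $k-1$ axes are chosen. Extend them to a set $I$ of size $k-1$. Then $q\in U_I$.

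At any $q\in U_I$, no cell is prescribed both labels, so the request has probability at least $2^{-k}$. By (2), $|U_I|\le2^{k+1}|A|$.

The set $U_I$ is invariant under shifts by $T$ along the axes of $I$ and under all shifts along the other axes. A unit cube $Q$ has $P^{k-1}N^{d-k+1}$ translates of this kind with disjoint interiors, and all of them meet $U_I$ in the same volume. Since $P\ge2d$,

$$|A\cap Q|\le\sum_I\frac{|U_I|}{P^{k-1}N^{d-k+1}}\le\binom d{k-1}\frac{2^{k+1}|A|}{P^{k-1}N^{d-k+1}}\le\frac{4|A|}{N^{d-k+1}}.$$

By (1), every $k$-check sampler has $\mu(Q)\le4/N^{d-k+1}$ for every axis-parallel unit cube $Q$. This holds in each step conditionally on the past, however the sampler was chosen. Summing over the steps and the five corridor cubes proves our main lower bound.

**Theorem 1:** *Let $d\ge2$, and let $N\ge10P$ be a multiple of $2P$. The corridor environment has at most $(7P)^d$ boxes. For every $1\le k\le d+1$, every hybrid of $k$-check samplers solves its query within $n$ steps with probability at most*

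$$\frac{20\,n}{N^{d-k+1}}.$$

*This holds even if the hybrid knows the environment and the query.*

### C. Standard samplers in the corridor

Add $Q(-1,0)\subset R_-$ and $Q(3,2)\subset R_+$ to the ends of the corridor. Consecutive cubes in this chain share a facet, so one milestone in each of the seven solves the query. Each of the seven has a blocked neighboring cube along every axis $l\ge3$ and along at least one of the first two axes. We compare the probability that a trial returns a point in a given one of them with the probability that it accepts.

*Corner test.* Let $1\le k\le d$. Pick $k-1$ distinct axes $l$ and their signs at random, and return $x$ if it is free and the chosen points $x\pm e_l$ are all blocked. For $k=1$ this is the uniform sampler. Acceptance requires $k-1$ coordinates to lie within 1 of an interval endpoint, which has probability $O(N^{-(k-1)})$. Each of the seven cubes receives probability $\Omega(N^{-d})$.

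*Gaussian sampler with $\sigma=1$.* An accepted segment crosses a grid hyperplane, which has probability $O(1/N)$. Each of the seven cubes receives probability $\Omega(N^{-d})$.

*RBB with $\sigma=1/N$ and $d\ge3$.* An accepted segment crosses two grid hyperplanes. Crossings on two different axes have probability $O(\sigma^2/N^2)$. Two crossings on axis $i$ require $|Z_i|\ge N$, whose probability is also $O(\sigma^2/N^2)$.

Now take one of the seven cubes. After reflecting axes, it has blocked neighbors across two facets with outward normals $e_i$ and $e_l$. Let the midpoint lie within $\sigma$ of these facets and at least $1/4$ from the others. Let $Z_i\in[2,3]$, $Z_l\in[-3,-2]$, and let the other entries of $Z$ lie in $[-1,1]$. The endpoints then fall in the two blocked neighbors. This event has probability $\Omega(\sigma^2N^{-d})$.

In every case, a step hits each cube with probability $\Omega(N^{-(d-k+1)})$. Together with Theorem 1, this gives the following.

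**Proposition 1:** *In the corridor environment, the expected number of steps to solve the query is $\Theta(N^d)$ for the uniform sampler and $\Theta(N^{d-1})$ for the Gaussian sampler with $\sigma=1$. For $d\ge3$, it is $\Theta(N^{d-2})$ for RBB with $\sigma=1/N$. For the corner test with $k\le d$, it is $\Theta(N^{d-k+1})$.*

In this environment, each of these samplers is thus within a constant factor of every hybrid with the same number of checks.

### D. The performance of Algorithm 1

Consider any $m$-box environment. For $z\in\mathbb Z_N^d$, let $\chi(z)$ be the label of the cube $z+(0,1)^d$, and put

$$B_i=\{z_i:\ \chi(z)\ne\chi(z-e_i)\}.$$

Each $B_i$ has between 2 and $2m$ elements. The hyperplanes $x_i=\beta$ with $\beta\in B_i$ divide $\mathcal C$ into at most $(2m)^d$ *regions*, each with constant label.

A roadmap with a milestone inside every free region is complete. A free point sees the interior of every region whose closure contains it. Two free regions that share a facet form a box, so their milestones see each other. Finally, the regions around any free point are all free and are linked through shared facets. Hence so are the regions along any free path.

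If the tree test accepts $x$, then $\lfloor x_l\rfloor\in B_l$ for all $l\le j$. It therefore accepts with probability at most $(2m/N)^j$. Also $L_l\subset B_l+\{-1,0,1\}$ at all times, so $L_l$ has at most $6m$ elements.

We show next that every $\beta\in B_i$ with $i\le j$ is learned. Among the $z\in\{0,\dots,N-1\}^d$ with $z_i=\beta$ and $\chi(z)\ne\chi(z-e_i)$, choose one with the least coordinate sum. One of these two cubes is free, so the joint stops force $z_l\ge1$ for $l\ne i$. By minimality,

$$\chi(z-e_l)=\chi(z-e_i-e_l)\qquad(l\ne i).$$

Hence one of $z$ and $z-e_i$ changes label when moved by $-e_l$. With the corresponding bits $b_l$, the test accepts the whole cube $z$. So each pass through lines 2–3 puts $\beta$ into $L_i$ with probability at least

$$\frac{(j2^{j-1})^{-1}N^{-d}}{(2m/N)^j}=\Omega(N^{-(d-j)}).$$

After $O(N^{d-j})$ steps in expectation, $B_l\subset L_l$ for all $l\le j$.

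From then on, fix a free region and let $z$ be its lowest cube, so that $z_l\in B_l$ for all $l$. The point $x$ accepted in line 5 is independent of $v$. Whatever its value, with probability at least $(6m)^{-2j}$ we have $v_l=z_l-\lfloor x_l\rfloor$ for all $l\le j$. The other coordinates land in the cube $z$ with probability $N^{-(d-j)}$. All free regions therefore receive milestones within a further $O(N^{d-j})$ expected steps.

For $k=1$, the uniform sampler hits each free region with probability at least $N^{-d}$ per step. We obtain the matching upper bound.

**Theorem 2:** *For every $1\le k\le d+1$, an adaptive hybrid of $k$-check samplers builds a complete roadmap in every $m$-box environment in $O(N^{d-k+1})$ expected steps. With $k+1$ checks, the same bound holds for samplers that return only points they have checked to be free.*

The saving is in roadmap size, and hence in connection attempts. A single trial reaches the corridor with probability at most $5\cdot2^kN^{-d}$, so every hybrid still needs $\Omega(N^d)$ trials there.

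### E. A lower bound for fixed weights

Consider the chamber environment, and fix a pattern with at most $d+1$ probes. Let $V_i$ be the set of positions at which no two probes with different prescribed labels lie in the same $i$-row. This set does not depend on $\theta_i$.

At a position in $V_i$, the request is met if every block involved picks axis $i$ and the relevant coins agree with it. This has probability at least $(2d)^{-d-1}$. By (2),

$$|V_i|\le\kappa|A|,\qquad \kappa=2(2d)^{d+1}.\tag{3}$$

We first show that the remainder $E=A\setminus\bigcup_iV_i$ is small. Let $q\in E$. For each axis $i$, choose two differently labeled probes in one $i$-row and join them by an edge, called edge $i$. Their cells differ on axis $i$ only.

These $d$ edges are distinct. They form no cycle, because the interval on axis $i$ would change exactly once around a cycle containing edge $i$. So they form a spanning tree on $d+1$ probes, all in one block. This block has a nonconstant row along every axis and must be the special block. Moreover, deleting edge $i$ shows that the probes occupy exactly two intervals on axis $i$.

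For $i\le3$, the blocked end of edge $i$ shares all its other intervals with a free probe. It therefore lies in a plate whose definition involves $y_i$. Each plate omits one of $y_1,y_2,y_3$ from its definition, so two of the occupied plates omit different coordinates. There are five such pairs. For each, the table gives an axis on which one plate projects onto unit intervals and the two projections are at least $a-1$ apart.

| Plates | $W_1,W_2$ | $W_4,W_2$ | $W_2,W_3$ | $W_1,W_3$ | $W_4,W_3$ |
|---|---|---|---|---|---|
| Axis | 2 | 2 | 3 | 1 | 1 |

Call the intervals $\pm[2a,2a+1]$ and $\pm[6a,6a+1]$ of the special block *thin*. Let $E_i$ consist of the $q\in E$ for which the two occupied intervals on axis $i$ are at least $a-1$ apart and one of them is thin. We have shown that $E=E_1\cup E_2\cup E_3$.

Take a line parallel to axis $i$ that meets $E_i$. Its intersection with $E_i$ has length at most $4(d+1)$, since some probe must lie in a thin interval.

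Starting from a point of $E_i$, slide the pattern along this line until a block boundary falls in the gap between the two groups of probes. Such positions have total length at least $a-1$. At each of them, the two groups lie in different blocks, and differently labeled probes within a group still differ on another axis. These positions thus belong to $V_i$. Fubini's theorem and (3) give

$$|E|\le\sum_{i=1}^3\frac{4(d+1)}{a-1}|V_i|\le\frac{12(d+1)\kappa}{a-1}|A|.$$

Combining this with (1) and (3), every $(d+1)$-check sampler satisfies

$$\mu(H)\le\frac{12(d+1)\kappa}{a-1}+\kappa\sum_{i=1}^d\frac{\int|V_i\cap H|\,d\nu}{\int|V_i|\,d\nu},\tag{4}$$

where a term with zero denominator is read as zero.

Now choose $\theta$ uniformly, independently of the sampler. In the $i$th term of the sum, only $H$ depends on $\theta_i$. A given point lies in $H$ for at most $48a$ of the $48a^2+1$ values of $\theta_i$, so this term has mean at most $1/a$. Hence $\mathbb E\,\mu(H)=O(1/a)$. A fixed-weight hybrid chooses all its samplers independently of $\theta$. Summing over its steps and selecting the worst $\theta$ gives our last result.

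**Theorem 3:** *Let $d\ge3$ and $N=100Pa^2$ with $a\ge2$. For every fixed-weight hybrid of $(d+1)$-check samplers and every $n$, there is an environment with at most $(13P)^d$ boxes and a solvable query that the hybrid solves within $n$ steps with probability $O(n/\sqrt N)$.*

By Theorem 2, an adaptive hybrid with the same number of checks builds a complete roadmap for these environments in $O(1)$ expected steps. The experiments in [4] favored adaptive weights over particular fixed ones. Theorem 3 shows that the advantage can be polynomial in $N$, even when the fixed-weight hybrid may design its components freely.

## VII. CONCLUSION AND FUTURE WORK

Among a bounded number of integer boxes, the best adaptive hybrid of $k$-check samplers needs $\Theta(N^{d-k+1})$ steps in the worst case, for $k\le d+1$. A bound independent of the passage width is therefore possible with $d+1$ checks per trial and with no fewer. For $d\ge3$, attaining it with $d+1$ checks requires adaptation.

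Three questions remain. If samplers must return a checked point, our bounds place the optimal exponent between $d-k+1$ and $d-k+2$ without determining it. We also do not know the optimal exponent for fixed-weight hybrids. Finally, the lower bounds carry over to every class of obstacles that includes our boxes, but Algorithm 1 relies on axis alignment. Slanted or curved obstacles may require more checks for each dimension saved.
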